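# When Sparse Readout Makes Robust Training Classical

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum training algorithms return classical parameters efficiently by assuming that the trained model is sparse. We ask whether this assumption, made on the last iterate alone, already permits classical simulation. We show that it does for time-independent, stable polynomial updates with bounded attacker–learner coupling. If the final joint state is sparse, pruning after every step recovers it to any fixed accuracy, at a cost polynomial in the training window and independent of the dimension. Training need not have converged, and the early iterates may be dense. For a quadratic loss without an attacker, a second algorithm is also polynomial in the inverse accuracy. An arbitrarily weak attacker makes that high-accuracy problem BQP-hard. We also determine how sparse the output must be. For $T$ steps on a quadratic loss and accuracy $\varepsilon$, the boundary between classical tractability and BQP-hardness lies at a discarded tail of norm $T^{-\Theta(\log(1/\varepsilon))}$.

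## Introduction

A quantum computer can hold a very large parameter vector in few qubits, but it cannot print that vector quickly. Quantum training algorithms therefore need an assumption about their output. Wang, He, Zhang, Gonon and Zhao [1] model robust training by a polynomial map, linearize it by Carleman lifting, and read out the final parameters under a sparsity assumption. Liu et al. [2] use sparsity in the same way for ordinary training. Both build on the quantum algorithm for dissipative nonlinear dynamics [3]. Recent work has improved the discrete-time lift [4] and estimated end-to-end costs with sparse readout [5].

It is not evident that a sparse output helps a classical computer. The trajectory may spread over exponentially many coordinates and refocus only at the end. Indeed, every bounded-error quantum computation can be arranged to finish close to a basis state [6]. The question is whether training dynamics can refocus in this way.

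The general dimension-independent classical methods are exponential. If each coordinate interacts with $s$ others, following dependencies through $T$ steps costs $s^{O(T)}$. For symmetric linear updates, polynomial approximation lowers this to $s^{O(\sqrt{T\log(1/\varepsilon)})}$ [7, 8]. Without an output promise, such problems are BQP-hard and have exponential classical query lower bounds [9, 10]. Output sparsity is known to help for certain circuit families [11], for minimizers of convex functions [12, 13], and for extremal eigenvectors (see the review [14]). The last two cases are closest to ours. They use an optimality condition satisfied by the output, whereas a training window may stop far from any optimum.

Here we show that stable training with bounded coupling cannot refocus appreciably. This replaces the exponential dependence on $T$ by a polynomial one. To our knowledge, that was not known even for gradient descent on a quadratic loss. The Results section explains the mechanism, Methods states the theorems, and the Appendix proves them.

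## Results

Write $v_t=(\delta_t,u_t)$ for the perturbation and the parameters after $t$ steps.

**Theorem (Informal).** *Consider $T$ steps of a fixed $s$-local polynomial update with a dominant dissipative linear part and bounded attacker–learner coupling. If $v_T$ is $k$-sparse, a classical algorithm finds it to error $\varepsilon$ at cost*
$$
\widetilde O\big(k\,T^3\,s^{\mathrm{poly}(1/\varepsilon)}\big).
$$
*For gradient descent on a convex quadratic, the cost can be made $\widetilde O\big(k\,T^{O(1)}s^{O(\log(1/\varepsilon))}\big)$.*

Together with our hardness results, this gives the following classification. In the table, $s$ is bounded and the output is $\mathrm{poly}(T)$-sparse up to an exponentially small tail.

| Update | Constant accuracy | Accuracy $1/\mathrm{poly}(T)$ |
|---|---|---|
| Quadratic loss, no attacker | classical polynomial time | classical polynomial time |
| Any fixed positive coupling | classical polynomial time | BQP-hard |
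| Unbounded coupling | BQP-hard | BQP-hard |

The first algorithm is the truncated-gradient method of Langford, Li and Zhang [15]. Our contribution is the proof that it reproduces the *unpruned* final iterate. Let $\mathrm{soft}_\lambda$ act coordinatewise by $x\mapsto\operatorname{sign}(x)\max(|x|-\lambda,0)$.

> **Algorithmic summary: pruned training**
>
> **1. Prune the input.** Find the large entries of $v_0$ by sampling, and set $w_0=\mathrm{soft}_\lambda(v_0)$.
>
> **2. Train and prune.** For $t<T$, set $w_{t+1}=\mathrm{soft}_\lambda(\Psi(w_t))$, where $\Psi$ is the training update.
>
> **3. Read out.** Return the $k$ largest entries of $w_T$.

### The attacker as a rotation

Consider simultaneous ascent in $\delta$ and descent in $u$ on the loss
$$
\tfrac12u^\top Au+\delta^\top Cu-\tfrac12\delta^\top Z\delta, \tag{1}
$$
with $A,Z\succ0$ and the step size absorbed into the matrices. The blocks $A$ and $Z$ dissipate, while $C$ rotates. We measure the coupling by $\chi=\|Z^{-1/2}CA^{-1/2}\|$.

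Maximizing (1) over $\delta$ changes the learner's Hessian from $A$ to $A+C^\top Z^{-1}C\preceq(1+\chi^2)A$. Bounded coupling therefore means that the attack changes the curvature by a bounded factor. The condition numbers of $A$ and $Z$ are unrestricted.

### Sparsity travels backwards in time

If $v_T$ is sparse, locality makes $v_{T+1},\dots,v_{T+R}$ sparse as well. We show that the numerical range of the Carleman matrix lies in a wedge with vertex $1$, uniformly in the cutoff. The nonlinear trajectory can then be extrapolated backwards from these few iterates. This gives a sparse approximation on all but a small initial fraction of the window.

During that initial fraction, pruning may make a large error. An energy estimate shows that this error subsequently decays as a power of time, even without a spectral gap.

### Early stopping as a convex problem

For a quadratic loss with Hessian $H$, we truncate the power series of $(I-H)^{-T}$ after $O(\log(1/\varepsilon))$ terms. The result defines a local convex problem that $u_T$ nearly minimizes. An $\ell_1$ penalty makes this problem solvable on few coordinates. The argument needs a symmetric update, and any attacker breaks that symmetry.

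## Discussion

Sparse readout restricts the computation that training can perform. In the regime studied here, an exponential quantum advantage needs a non-negligible dense tail, strong coupling, or high accuracy together with an attacker or a nonlinearity.

Three limitations remain. First, we treat a time-independent polynomial update. We make no claim about changing minibatches or the discontinuous sign map. Second, our promise concerns the joint state, whereas [1] requires only $u_T$ to be sparse. A dense perturbation in $\mathbb R^m$ adds $m$ to $k$, so the cost then depends on the input dimension, though still not on the number of parameters. Third, the exponents in the general algorithm are large. Theorem 3 shows that a cost exponential in a power of $1/\varepsilon$ is necessary, but we do not determine that power.

## Methods

### Polynomial update model

Unmarked norms are Euclidean or operator norms. Let $v_{t+1}=\Psi(v_t)\in\mathbb R^d$, where
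$$
\Psi(v)=(I-S-W)v+G(v),\qquad G(v)=\sum_{\ell=0}^{D}G_\ell v^{\otimes\ell},
$$
$S$ is symmetric and $W$ is skew-symmetric. Put $\|x\|_S^2=\langle x,Sx\rangle$ and $g(r)=\sum_\ell\|G_\ell\|r^\ell$.

- **(A1) Locality.** There is an undirected graph on the coordinates whose closed neighbourhoods have size at most $s$, with $s\ge2$. Each $\Psi_i$ depends only on the neighbourhood of $i$. The vector $\Psi(0)$ has at most $k$ nonzero entries, at known positions.
- **(A2) Bounded coupling and small steps.** For some $\mu\ge0$ and all $x,y$,
$$
\mu I\preceq S\preceq\frac{I}{16(1+\chi)^2},\qquad|\langle x,Wy\rangle|\le\chi\|x\|_S\|y\|_S .
$$
- **(A3) Linear dominance.** $g(0)+g'(2)\le\mu/16$ and $\|v_0\|\le1/4$.
- **(A4) Sparse output.** The restriction $\bar v$ of $v_T$ to its $k$ largest entries satisfies $\|v_T-\bar v\|\le\tau$.

Assumption (A3) is the usual requirement of Carleman methods that dissipation dominate nonlinearity and forcing [1, 3, 4], with unoptimized constants.

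### Access model

An algorithm may list a neighbourhood, evaluate a coordinate of $\Psi$, read an entry of $v_0$, or sample an index $i$ with probability proportional to $v_{0,i}^2$. Sampling is the standard classical counterpart of state preparation [16]. It is unnecessary if $v_0$ is given as a sparse list. We count these queries and arithmetic operations.

Errors are additive. Error $\varepsilon_{\rm out}$ in the normalized parameter state follows from $\varepsilon=\varepsilon_{\rm out}\|u_T\|/2$. In the notation of [1], hypotheses (H4) and (H5) give $\|u_T\|\ge\beta_0\sqrt{p_*}$.

### Formal theorem statements

Throughout, $T\ge2$ and $0<\varepsilon\le1/2$. Algorithms succeed with probability at least $2/3$.

**Theorem 1 (Pruned training recovers a sparse final state).** *For every $\chi\ge0$ there is a constant $C$ with the following property. Let $R=\lceil\varepsilon^{-C}\rceil$, and assume (A1)–(A4) with $\tau\le T^{-CR}$. Then pruned training with $\lambda=(T\sqrt k\,s^{2R})^{-1}$ returns a vector within $\varepsilon$ of $v_T$, at cost $\widetilde O(kT^3s^{O(R)})$.*

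**Theorem 2 (High accuracy without an attacker).** *Let $\Psi(u)=u-Hu+b$ with $0\preceq H\preceq I$. Suppose that $\|u_0\|\le1$ and that $Hu^*=b$ for some $u^*$ with $\|u^*\|\le1$. Assume (A1) and (A4) with $\tau\le T^{-C\log(1/\varepsilon)}$, for a suitable absolute constant $C$. Then $u_T$ can be found classically to error $\varepsilon$ at cost $\widetilde O\big(kT^{O(1)}s^{O(\log(1/\varepsilon))}\big)$.*

**Theorem 3 (Limits of classical simulation).** *There are absolute constants $c,C>0$ such that finding $v_T$ to error $\varepsilon$ is BQP-hard, and requires $2^{T^{\Omega(1)}}$ classical queries, in each case below. All instances come from a loss of the form (1) and satisfy (A1)–(A4) with $G=0$, $s\le9$, $k\le T$ and an explicit sparse $v_0$.*

1. ***Weak attacker.*** *Any fixed $\chi>0$, with $\tau=2^{-T^c}$ and $\varepsilon=T^{-2}$.*
2. ***Strong attacker.*** *$\chi=O(T^{1/3})$, with $\tau=2^{-T^c}$ and $\varepsilon=c$.*
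3. ***Polynomial tail.*** *No attacker and any fixed integer $a\ge1$, with $\tau=T^{-a}$ and $\varepsilon=2^{-Ca}$.*

Item 3 shows that the exponent $\log(1/\varepsilon)$ in the tail condition of Theorem 2 is optimal up to a constant factor.

## Appendix A. Basic estimates

In Appendices A–C, constants may depend on $\chi$. Put $\bar\chi=\chi+2$, $F(v)=v-\Psi(v)$ and
$$
\Omega=\Big\{\zeta\in\mathbb C:\ |\zeta|<2,\ |\operatorname{Im}\zeta|<\frac1{4(1+\chi)}\Big\}.
$$

**Proposition A.1.** *Assume (A2) and (A3).*

1. ***Complex contraction.*** *For $\zeta\in\Omega$, we have $\|I-S-\zeta W\|\le1-\mu/2$.*
2. ***Dissipation and coupling.*** *For $a,b$ in the real unit ball and every $y$,*
$$
\|\Psi(a)-\Psi(b)\|^2\le\|a-b\|^2-\|a-b\|_S^2,\tag{2}
$$
$$
|\langle y,F(a)-F(b)\rangle|\le\bar\chi\|y\|_S\|a-b\|_S.\tag{3}
$$
3. ***Invariant ball.*** *The map $\Psi$ preserves the ball of radius $1/4$, and on that ball*
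$$
\|\Psi(v)\|^2\le\|v\|^2-\|v\|_S^2+\mu.\tag{4}
$$

*Proof.* **Item 1.** Write $W=S^{1/2}W'S^{1/2}$ with $\|W'\|\le\chi$. For complex $x$,
$$
\|(S+\zeta W)x\|\le\|S\|^{1/2}(1+|\zeta|\chi)\|x\|_S\le\tfrac12\|x\|_S.
$$
Since $\langle x,Wx\rangle$ is imaginary, $\operatorname{Re}\langle x,(S+\zeta W)x\rangle\ge\frac34\|x\|_S^2$. Expanding the square gives $\|(I-S-\zeta W)x\|^2\le(1-\mu)\|x\|^2$.

**Item 2.** On the unit ball, $G$ is Lipschitz with constant $g'(1)\le\mu/16$. Put $e=a-b$ and $\Delta=F(a)-F(b)$. The inequality $\mu\|y\|\|e\|\le\|y\|_S\|e\|_S$ gives (3) and $\langle e,\Delta\rangle\ge\frac{15}{16}\|e\|_S^2$. Also $\|\Delta\|\le(\frac14+\frac1{16})\|e\|_S$. Expanding $\|e-\Delta\|^2$ proves (2).

**Item 3.** Apply (2) with $b=0$ and use $\|\Psi(0)\|\le\mu/16$. This gives both $\|\Psi(v)\|\le(1-\mu/2)\|v\|+\mu/16$ and (4). ∎

Thresholding does not increase norms, so every $v_t$ and $w_t$ lies in the ball of radius $1/4$. We record three consequences.

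**Cost.** Each $w_t$ has at most $\lambda^{-2}$ nonzero entries. The vector $\Psi(w_t)$ vanishes outside their neighbourhoods and the support of $\Psi(0)$. All entries of $v_0$ above $\lambda$ in magnitude appear among $O(\lambda^{-2}\log(1/\lambda))$ samples with probability at least $2/3$. The total cost is $\widetilde O(Ts^2(\lambda^{-2}+k))$.

**Readout.** Let $\hat w$ be the output, and let $P$ project onto the at most $2k$ coordinates supporting $\hat w$ or $\bar v$. Since $\hat w$ is a best $k$-sparse approximation to $Pw_T$,
$$
\|\hat w-v_T\|\le2\|P(w_T-v_T)\|+3\tau.\tag{5}
$$

**Short windows.** Locality and (2) give $\|\Psi(a)-\Psi(b)\|_\infty\le\sqrt s\,\|a-b\|_\infty$. Each pruning changes each entry by at most $\lambda$. If $T\le R$ and $\lambda=(T\sqrt k\,s^{2R})^{-1}$, then
$$
\|P(w_T-v_T)\|\le\sqrt{2k}\,(T+1)\lambda s^{T/2}=O(2^{-R}).\tag{6}
$$
This proves Theorem 1 for $T\le R$.

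## Appendix B. Backward propagation of sparsity

### B.1 Numerical range of the Carleman matrix

By Brouwer's theorem, $\Psi$ has a fixed point $v^*$ with $\|v^*\|\le1/4$. Expand
$$
G(v^*+x)-G(v^*)=\sum_{\ell\ge1}\widetilde G_\ell x^{\otimes\ell},\qquad\sum_\ell\|\widetilde G_\ell\|\le g(\|v^*\|+1)-g(\|v^*\|)\le\frac\mu{16}.
$$
Set $Q_1(\zeta)=I-S-\zeta W+\zeta\widetilde G_1$, and $Q_\ell(\zeta)=\zeta\widetilde G_\ell$ for $\ell\ge2$. Let $B(\zeta)$ be the Carleman matrix of [1] for these coefficients. Its blocks are
$$
B(\zeta)_{j,i}=\sum_{\ell_1+\dots+\ell_j=i}Q_{\ell_1}(\zeta)\otimes\dots\otimes Q_{\ell_j}(\zeta),\qquad1\le j,i\le N.
$$

The lift is used only in the analysis, so we may take $N=\max(D,2)^{2T}$. Let $B=B(1)$, let $\pi$ project onto level one, and let $y_0=((v_0-v^*)^{\otimes j})_{j\le N}$. Then $\|y_0\|\le1$. In one step, level $j$ depends only on levels up to $j\max(D,2)$. Hence, exactly,
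$$
v_t-v^*=\pi B^ty_0\qquad(t\le2T).\tag{7}
$$

**Proposition B.1.** *There is $K=K(\chi)$ such that every $z$ in the numerical range of $B$ satisfies*
$$
|z|\le1-\mu/4,\qquad|1-z|\le K(1-|z|).
$$

*Proof.* Fix $\zeta\in\Omega$ and put $\rho=\sum_\ell\|Q_\ell(\zeta)\|$. Proposition A.1 gives $\rho\le1-\mu/4$. Consider the random walk from $0$ whose increment equals $\ell$ with probability $\|Q_\ell(\zeta)\|/\rho$. Then
$$
\|B(\zeta)_{j,i}\|\le\rho^j\Pr[\text{the walk is at }i\text{ after }j\text{ steps}].
$$
These probabilities sum to at most one over $i$. They also sum to at most one over $j$, because the walk is strictly increasing. The Schur test gives $\|B(\zeta)\|\le1-\mu/4$, which proves the first bound.

For a complex unit vector $x$, the function $f(\zeta)=x^\dagger B(\zeta)x$ is holomorphic on $\Omega$ and satisfies $|f|\le1$. Moreover $a:=f(0)\in[0,1]$, because $B(0)=\bigoplus_j(I-S)^{\otimes j}$ is positive semidefinite. If $|f|$ attains $1$, then $f\equiv1$ and the claim is immediate.

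Otherwise, the Schwarz–Pick lemma gives $z:=f(1)=(a+w)/(1+aw)$ with $|w|\le\rho_0$, where $\rho_0<1$ depends only on $\Omega$. Therefore
$$
\frac{|1-z|}{1-|z|^2}=\frac{|1-w|\,|1+aw|}{(1+a)(1-|w|^2)}\le\frac4{1-\rho_0^2}.\qquad∎
$$

### B.2 Extrapolation from later iterates

The next step is a discrete version of the classical propagation of smallness for analytic functions.

**Proposition B.2.** *There is $p=p(K)\ge1$ with the following property. Let $0<\vartheta\le1/8$, $h=\lceil\vartheta T\rceil$, $1\le R\le T$ and $\eta_0=e^{-R(\vartheta/2)^p}$. For each integer $t$ with $2h\le t<T$, there are real coefficients $|c_{t,j}|\le2(4T)^R$ such that*
$$
f_t(z):=z^t-\sum_{j=0}^{R-1}c_{t,j}z^{T+j}
$$
*satisfies $|f_t(z)|\le\eta_0|z|^h$ whenever $|1-z|\le K(1-|z|)$.*

*Proof.* The claim is trivial at $z=0$. Every other admissible $z$ satisfies
$$
|\arg z|\le\tfrac\pi2\big|1-z/|z|\big|\le\tfrac\pi2(K+1)\log(1/|z|).
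$$
Define $\alpha\in(0,\pi/2)$ by $\cot\alpha=\frac\pi2(K+1)$. With the principal logarithm, $\omega\mapsto z^\omega$ is bounded by one on the sector $|\arg\omega|<\alpha$. Let $\mathcal H$ be the space of bounded holomorphic functions on that sector, and put $p=\pi/(2\alpha)$.

Set $\omega_j=T+j-h\le2T$ and $\omega_*=t-h\ge\vartheta T$. The map $\omega\mapsto\omega^p$ sends the sector onto the right half-plane. If $f\in\mathcal H$ vanishes at all the $\omega_j$, division by the corresponding Blaschke product gives
$$
|f(\omega_*)|\le\|f\|_\infty\prod_j\frac{\omega_j^p-\omega_*^p}{\omega_j^p+\omega_*^p}\le\eta_0\|f\|_\infty .
$$
By Hahn–Banach, there are coefficients with $|f(\omega_*)-\sum_jc_{t,j}f(\omega_j)|\le\eta_0\|f\|_\infty$ for every $f\in\mathcal H$. Taking $f(\omega)=z^\omega$ and multiplying by $|z|^h$ bounds $f_t$. Taking
$$
f(\omega)=\prod_{i\ne j}\frac{\omega-\omega_i}{\omega+\omega_i}\cdot\frac{\omega_j+\omega_i}{\omega_j-\omega_i},\qquad\|f\|_\infty\le(4T)^R,
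$$
bounds $c_{t,j}$. The admissible region is invariant under conjugation, so the coefficients may be replaced by their real parts. ∎

### B.3 A sparse approximate trajectory

We use the Crouzeix–Palencia theorem [17]: for every square matrix $B$ and polynomial $f$, the norm $\|f(B)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $B$.

**Proposition B.3.** *There is $C_1=C_1(\chi)$ with the following property. Let $0<\vartheta,\eta\le1/8$, and suppose that*
$$
C_1\vartheta^{-p}\log\frac1{\vartheta\eta}\le R\le T,\qquad\tau\le T^{-C_1R}.
$$
*Put $t_0=2\lceil\vartheta T\rceil\le4\vartheta T$. Then there are vectors $\tilde v_0,\dots,\tilde v_T$ satisfying:*

1. ***Sparsity.*** *$\tilde v_t=v_t$ for $t<t_0$, and $\tilde v_t$ is $2ks^R$-sparse for $t\ge t_0$.*
2. ***Accuracy.*** *$\|\tilde v_t-v_t\|\le\eta$ for all $t$.*
3. ***Total defect.*** *The vectors $d_t=\tilde v_{t+1}-\Psi(\tilde v_t)$ satisfy $\sum_{t<T}\|d_t\|\le\eta$.*

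*Proof.* For $t_0\le t\le T$, define
$$
\phi_t(z)=(1-z)\sum_{i=t}^{T-1}f_i(z)=z^t-\sum_{j=0}^R\gamma_{t,j}z^{T+j}.
$$
Here $\sum_j\gamma_{t,j}=1$ and $\sum_j|\gamma_{t,j}|\le T^{O(R)}$. Put $\hat v_t=\sum_j\gamma_{t,j}v_{T+j}$. By (7),
$$
r_t:=v_t-\hat v_t=\pi\phi_t(B)y_0.
$$

On the numerical range of $B$, we have $\mu\le4|1-z|$, and $|1-z|^i|z|^h\le(K/h)^i$ for $i=1,2$. With $\eta_1=\eta_0/\vartheta^2$, it follows that on this set
$$
|\phi_t|=O(\eta_1),\qquad|\phi_t-\phi_{t+1}|+|(1-z)\phi_t|+\mu|\phi_t|=O(\eta_1/T).\tag{8}
$$
In particular, $\|r_t\|=O(\eta_1)$ by the Crouzeix–Palencia theorem.

The operator $\pi B$ differs from $(I-S-W)\pi$ by at most $\mu/16$ in norm, and $G$ is $\mu/16$-Lipschitz. Hence
$$
\begin{aligned}
\hat v_{t+1}-\Psi(\hat v_t)&=\Psi(v_t)-\Psi(\hat v_t)-r_{t+1}\\
&=\pi\big(B\phi_t(B)-\phi_{t+1}(B)\big)y_0+O\big(\mu\|\phi_t(B)\|\big).
\end{aligned}
$$
By (8) and the same theorem, this vector has norm $O(\eta_1/T)$.

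Finally, put $\tilde v_t=\sum_j\gamma_{t,j}\Psi^j(\bar v)$ for $t\ge t_0$. By (2), $\|\tilde v_t-\hat v_t\|\le T^{O(R)}\tau$. By locality, $\tilde v_t$ is supported within distance $R$ of the supports of $\bar v$ and $\Psi(0)$, which proves item 1. Both the approximation error and the total defect, including the jump at $t_0$, are $O(\eta_1+T^{O(R)}\tau)$. This is at most $\eta$ when $C_1$ is large. ∎

## Appendix C. Proof of Theorem 1

Take $\eta=c\varepsilon^2$ for a small constant $c$, and $\vartheta=\eta^{6\bar\chi}$. By (6) we may assume $T>R$. Proposition B.3 then applies if $C$ is large enough. We may also assume $\lambda T\|\tilde v_t\|_1\le\eta$ for $t\ge t_0$, since $\|\tilde v_t\|_1\le\sqrt{ks^R}$.

Let $e_t=w_t-\tilde v_t$, so that $\|e_t\|\le1$. Each pruning subtracts $\lambda\sigma_t$, where $\|\sigma_t\|_\infty\le1$ and $\langle\sigma_t,w_t\rangle=\|w_t\|_1$. Thus $e_0=-\lambda\sigma_0$ and
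$$
e_{t+1}+\lambda\sigma_{t+1}=e_t-\big(F(w_t)-F(\tilde v_t)\big)-d_t.\tag{9}
$$
For $t\ge t_0$, define
$$
E_t=\|e_t\|^2+2\lambda\|e_t\|_1,\qquad D_t=\|e_t\|_S^2+2\lambda\|e_t\|_1,\qquad Y_t=\frac1t\Big(\sum_{j<t}\|e_j\|_S\Big)^2.
$$
We will bound the error by its own rate of decrease, in the spirit of Widman's hole-filling argument [18].

**Step 1. Dissipation.** We have $\langle\sigma_{t+1},e_{t+1}\rangle\ge\|e_{t+1}\|_1-2\|\tilde v_{t+1}\|_1$. Squaring (9) and applying (2) gives, for $t_0\le t<T$,
$$
E_{t+1}\le E_t-D_t+\nu_t,\qquad\nu_t:=3\|d_t\|+4\eta/T,\qquad\sum_t\nu_t\le7\eta.\tag{10}
$$
Also $E_{t_0}\le2$, because $\lambda\|\mathrm{soft}_\lambda(x)\|_1\le\|x\|^2$.

Suppose that $\mu t_0>1$. Since $D_t\ge\mu E_t$ and $t_0\le T/2$, inequality (10) yields $E_T\le2e^{-1/(8\vartheta)}+7\eta=O(\eta)$. This is the bound we need, so from now on assume $\mu t_0\le1$. Summing (4) along both $w_t$ and $v_t$ then gives
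$$
Y_{t_0}\le2\sum_{j<t_0}\big(\|w_j\|_S^2+\|v_j\|_S^2\big)\le5.
$$

**Step 2. Dissipation controls the error.** Sum (9) from time zero, including the dense part of the window:
$$
e_t=-\sum_{j<t}\big(F(w_j)-F(\tilde v_j)\big)-\lambda\sum_{j\le t}\sigma_j-\sum_{j<t}d_j.
$$
Take the inner product with $e_t$ and apply (3). This gives
$$
E_t\le\bar\chi\sqrt{tD_tY_t}+\frac{t+3}2D_t+\eta.\tag{11}
$$

**Step 3. Power-law decay.** The inequality $(x+y)^2\le(1+\frac1{2t})x^2+(1+2t)y^2$ implies
$$
Y_{t+1}\le\Big(1-\frac1{2(t+1)}\Big)Y_t+2D_t.
$$
Put $V_t=E_t+Y_t/4$ and $\Xi_t=D_t/2+Y_t/(8(t+1))$. Then (10) gives $V_{t+1}\le V_t-\Xi_t+\nu_t$. Inequality (11) and the arithmetic–geometric mean inequality give $V_t\le6\bar\chi(t+1)\Xi_t+\eta$. Therefore
$$
V_{t+1}-\eta\le\Big(1-\frac1{6\bar\chi(t+1)}\Big)(V_t-\eta)+\nu_t.
$$
Iterating from $V_{t_0}\le4$, we obtain
$$
E_T\le V_T\le4\Big(\frac{t_0+1}{T+1}\Big)^{1/(6\bar\chi)}+8\eta=O(\eta).
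$$

In both cases, $\|w_T-v_T\|=O(\sqrt\eta)$. For small $c$, inequality (5) gives the required accuracy. The cost was bounded in Appendix A. ∎

## Appendix D. Proof of Theorem 2

Choose an integer $r=O(\log(1/\varepsilon))$ such that $\xi:=(2/3)^r\le c\varepsilon^2$, for a small constant $c$. If $T<3r$, use pruned training and (5)–(6) with $R=3r$. Those estimates hold because $\Psi$ is nonexpansive, and the pruned iterates have norm at most $T+1$. Assume henceforth that $T\ge3r$.

**Step 1. A reciprocal polynomial.** This step adapts the approximation of $e^{-x}$ by reciprocals of Taylor polynomials, due to Cody, Meinardus and Varga [19]. Write $(1-h)^{-T}=\sum_ja_jh^j$ and $q(h)=\sum_{j<2r}a_jh^j$. The ratios $a_j/a_{j-1}=(T+j-1)/j$ are nonincreasing and at most $T$. For $j\ge2r$,
$$
\frac{a_ra_{j-r}}{a_j}\ge\frac{a_r^2}{a_{2r}}=\prod_{i=1}^r\frac{r+i}i\cdot\frac{T+i-1}{T+r+i-1}\ge(3/2)^r.
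$$
Hence $(1-h)^{-T}-q(h)\le\xi a_rh^r(1-h)^{-T}\le\xi q(h)(1-h)^{-T}$ for $0\le h<1$. Dividing, and using continuity at $h=1$,
$$
0\le\frac1{q(h)}-(1-h)^T\le\xi\qquad(0\le h\le1).\tag{12}
$$

**Step 2. A well-conditioned quadratic form.** The norm of $q(H)$ can be $T^{\Theta(r)}$, so we introduce auxiliary variables. Set $\alpha_j=a_{2j+1}/a_{2j}$, $\beta_j=\sqrt{a_{2j+2}/a_{2j}}$ and $\Lambda=4r^2(T+1)/\xi^2$. For $z=(z_0,\dots,z_{r-1})$, define
$$
\mathcal Q(z)=\sum_{j<r}\langle z_j,(I+\alpha_jH)z_j\rangle+\Lambda\sum_{j<r-1}\|z_{j+1}-\beta_jHz_j\|^2.
$$
Its matrix is $O(s^2)$-sparse and has spectrum in $[1,\kappa]$, where $\kappa=T^32^{O(r)}$. Call $z$ a *chain* if the second sum vanishes. On chains, $\mathcal Q(z)=\langle z_0,q(H)z_0\rangle$.

Fix an eigenvalue $h$ of $H$, so that the $z_j$ become scalars, and suppose $\mathcal Q(z)\le1$. Let $j_*$ be the first index with $\beta_{j_*}h<1$, or $r-1$ if there is none. Let $z'$ be the chain with $z'_{j_*}=z_{j_*}$. Moving away from $j_*$ in either direction multiplies errors by at most one. By Cauchy–Schwarz, $|z_j-z_j'|\le\sqrt{r/\Lambda}$ for every $j$.

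The triangle inequality for the first sum in $\mathcal Q$ gives $\sqrt{q(h)}\,|z_0'|\le1+\xi/2$. Thus $|z_0|\le q(h)^{-1/2}+\xi$, and
$$
\max\{z_0^2:\mathcal Q(z)\le1\}\le1/q(h)+3\xi.\tag{13}
$$

**Step 3. The final iterate is a near-minimizer.** Put $x=u_0-u^*$ and $\Phi(z)=\mathcal Q(z)-2\langle x,z_0\rangle$. By (13),
$$
\min\Phi\ge-\langle x,q(H)^{-1}x\rangle-3\xi\|x\|^2.
$$
Let $z^\star$ be the chain with $z_0^\star=(I-H)^Tx=u_T-u^*$. For $f=(1-h)^T$, inequality (12) gives $qf^2-2f\le-f\le-1/q+\xi$. Consequently
$$
\Phi(z^\star)\le\min\Phi+16\xi.
$$
Also $\|z^\star\|^2\le\mathcal Q(z^\star)\le\|x\|^2\le4$.

**Step 4. Local minimization.** Replace the variable $z_0$ by $u=z_0+u^*$. We have $Hz_0=Hu-b$ and
$$
\|z_0\|^2-2\langle x,z_0\rangle=\|u-u_0\|^2-\|x\|^2.
$$
Up to an additive constant, $\Phi$ is therefore explicit in $H$, $b$ and $u_0$. The algorithm does not need $u^*$. All vectors below are written in the new variables.

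Let $\bar z$ be the chain whose $u$-component is the sparse approximation to $u_T$. It has at most $2rks^r$ nonzero entries and lies within $rT^r\tau$ of $z^\star$. The function $\sqrt{\Phi-\min\Phi}$ is $\sqrt\kappa$-Lipschitz. The assumption on $\tau$ thus gives $\Phi(\bar z)\le\min\Phi+O(\xi)$ and $\|\bar z\|=O(1)$.

Take $\lambda=\xi/\sqrt{rks^r}$, and let $z^\lambda$ minimize $\frac12\Phi+\lambda\|\cdot\|_1$. Comparison with $\bar z$ gives $\Phi(z^\lambda)\le\min\Phi+O(\xi)$. By strong convexity, the $u$-component of $z^\lambda$ is within $O(\sqrt\xi)$ of $u_T$.

We compute $z^\lambda$ by proximal gradient descent, which is local as in [13]. Starting from zero, iterate
$$
z\longmapsto\mathrm{soft}_{\lambda/\kappa}\big(z-\nabla\Phi(z)/(2\kappa)\big).
$$
This map contracts by $1-1/\kappa$, so $O(\kappa\log(1/\varepsilon))$ iterations suffice. Its iterates and their gradient steps have norm $O(1)$. Each iterate therefore has $O(\kappa^2/\lambda^2)$ nonzero entries.

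A coordinate can become nonzero only if it is coupled to the current support, receives a contribution from $b$, or corresponds to an entry of $u_0$ above $\lambda$ in magnitude. The last kind is found by sampling. The total cost is $\widetilde O(s^{O(1)}\kappa^3/\lambda^2)=\widetilde O(kT^9s^{O(r)})$. ∎

## Appendix E. Proof of Theorem 3

### E.1 Placing a circuit on a path

By universality of Hadamard and Toffoli gates [20], amplification and uncomputation [6], the following problem is BQP-hard. We are given real orthogonal gates $U_1,\dots,U_L$, with at most two nonzero entries per row and column, such that
$$
\big\|U_L\cdots U_1|0\rangle-\sigma|0\rangle\big\|\le2^{-\sqrt L},\qquad\sigma\in\{\pm1\}.
$$
The task is to find $\sigma$. If diagonal sign oracles are allowed as gates, it needs $2^{L^{\Omega(1)}}$ classical queries. This follows from Forrelation, which has polynomial-size circuits on $j$ qubits and requires $\Omega(2^{j/2}/j)$ classical queries [21].

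We use Feynman's clock construction [22]. Place the gates on $L$ consecutive edges of a path, and let $O_i$ be the product of the gates to the left of node $i$. For a tridiagonal matrix $J$ on the path, put
$$
\widehat J=\sum_{i,j}J_{ij}|i\rangle\langle j|\otimes O_iO_j^\top .
$$
This matrix is $5$-sparse and orthogonally equivalent to $J\otimes I$. It acts on $\sum_iy_i|i\rangle\otimes O_i|0\rangle$ as $J$ acts on $y$. A node before the gates occupies one coordinate. So does a node after the gates, up to error $2^{-\sqrt L}$, and its amplitude is multiplied by $\sigma$.

To obtain a loss (1), take $A=Z=(\widehat J+\widehat J^\top)/2$ and $C=(\widehat J^\top-\widehat J)/2$. On the invariant subspace $\delta=u$, the update is $I-\widehat J$. Its coupling is that of $J$, and $s\le9$. If $J$ is symmetric, we omit $\delta$. Below, $L$ is sufficiently large, and initial vectors are rescaled to norm $1/4$ at the end.

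### E.2 Weak attacker

Let $\beta=1/(128(1+\chi)^2)$, $\theta=\min(\chi,1)$ and $T=L^3$. On nodes $0,\dots,L$, which carry the gates, let $J=\beta\,\mathrm{tridiag}(-1,2,-1)$. This block has smallest eigenvalue at least $\gamma=4\beta/(L+2)^2$. Append one node with
$$
J_{L+1,L+1}=1/T,\qquad J_{L+1,L}=-\theta\sqrt{\gamma/T},\qquad J_{L,L+1}=0.
$$
Let $S_0$ be $J$ without the entry joining the two blocks. The symmetric and skew parts of that entry are each bounded by $\theta/2$ as forms in $\|\cdot\|_{S_0}$. Hence $\frac12S_0\preceq S\preceq\frac32S_0$, and (A2) holds.

Start at node $0$. All amplitudes are nonnegative, and $\sum_{t\ge0}y_L(t)=1/(\beta(L+2))$, the corner entry of the inverse of the first block. At time $T$, that block has norm at most $e^{-\gamma T}=e^{-\Omega(L)}$, whereas
$$
y_{L+1}(T)\ge\theta\sqrt{\gamma/T}\,(1-1/T)^T\sum_{t<T}y_L(t)=\Omega(T^{-7/6}).
$$
The final joint state is thus $2$-sparse up to $2^{-T^c}$, and accuracy $T^{-2}$ reveals $\sigma$.

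### E.3 Strong attacker

Use nodes $1,\dots,8L$, with the gates between nodes $L$ and $2L$. Let $J=L^{-5}(I-\Sigma)$, where $\Sigma$ is the right shift, and let $T=4L^6$. The symmetric part has spectrum between $\Omega(L^{-7})$ and $2L^{-5}$. The skew part has norm at most $L^{-5}$. Thus (A2) holds with $\chi=O(L^2)$.

Start with the uniform unit vector on the first $L$ nodes. The dynamics convolves it with a binomial distribution of mean $4L$. By the Chernoff bound, all but an $e^{-\Omega(L)}$ fraction of its $\ell_1$ mass ends on nodes $3L+1,\dots,6L$. By Cauchy–Schwarz, this nonnegative part has norm $\Omega(1)$. The final state is $O(L)$-sparse up to $2^{-T^c}$, and constant accuracy reveals $\sigma$.

### E.4 Polynomial tail

Put $\ell=4a+2$. We construct a heat flow that crosses an interval and vanishes on that interval at the final time.

**Step 1. The infinite path.** On $\mathbb Z$, let $X_\infty=\ell\,\mathrm{tridiag}(-1,2,-1)$. The operator $e^{-X_\infty}$ multiplies generating functions by $e^{\ell(z+1/z-2)}$. Consider initial vectors
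$$
y(z)=e^{-\ell/z}z^{-2\ell}\sum_{i=0}^{2\ell}p_i\frac{(\ell z)^i}{i!},
$$
which are supported on nonpositive sites. For $j\ge0$, the evolved value at site $j-2\ell$ is
$$
e^{-2\ell}\frac{\ell^j}{j!}\sum_ip_i\binom ji .
$$
By polynomial interpolation, the map from $(p_i)$ to the values at sites $-\ell+1,\dots,\ell+1$ is bijective.

Choose $p_i=\binom{-\ell-1}{2\ell-i}$, so that $|p_i|\le8^\ell$. The sum becomes $\binom{j-\ell-1}{2\ell}$. It vanishes for $j=\ell+1,\dots,3\ell$ and equals one at $j=3\ell+1$. After rescaling, an initial vector of norm $2^{O(\ell)}$ produces
$$
0\ \text{ at sites }-\ell+1,\dots,\ell,\qquad1\ \text{ at site }\ell+1.\tag{14}
$$

Invertibility of this finite-dimensional map is stable under small perturbations. The heat operators of finite Dirichlet truncations converge strongly to $e^{-X_\infty}$. We can therefore fix a finite truncation $X_0$, depending only on $a$, for which (14) is achieved by a vector of norm $2^{O(\ell)}$ supported on nonpositive sites.

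**Step 2. Inserting the circuit.** View $X_0$ as a Dirichlet Laplacian with conductances $\ell$. Replace the edge $\{0,1\}$ by $L$ edges of conductance $\ell L$, which carry the gates. Call the new Laplacian $\mathsf L$. Let $T=L^4$. Let $\mathsf M$ be diagonal, with entry $1$ on old nodes and $\nu=64\ell L/T$ on new nodes. Define
$$
X=\mathsf M^{-1/2}\mathsf L\mathsf M^{-1/2},\qquad J=X/T.
$$
Then $0\prec J\preceq I/16$. The block of $X$ on the new nodes has smallest eigenvalue at least $4\ell/(L\nu)=\sqrt T/16$.

The replacement preserves effective resistances. Hence $\mathsf L^{-1}$ agrees with $X_0^{-1}$ on old nodes, and all its entries are bounded by the total resistance. It follows that
$$
\|X^{-1}-(X_0^{-1}\oplus0)\|=O_a(\sqrt{L\nu})\longrightarrow0.
$$
Approximate the continuous function $x\mapsto e^{-1/x}$ by polynomials, and use $|(1-x/T)^T-e^{-x}|\le1/T$ on $[0,T]$. This gives $\|(I-J)^T-(e^{-X_0}\oplus0)\|\to0$.

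For large $L$, there is therefore a vector $y$ of norm $2^{O(\ell)}$, supported on nonpositive old sites, such that $y_T=(I-J)^Ty$ satisfies (14) exactly. The least-norm such vector depends only on $L$ and $a$. It can be computed to exponentially small error in polynomial time.

**Step 3. The tail.** Let $b$ be the restriction of $y_T$ to the new nodes. By (14), the supports of $b$ and $y_T-b$ are more than $\ell$ edges apart. Their images under $X^{\ell/2}$ have disjoint supports. Jensen's inequality for the spectral measure of $b$ gives
$$
(\sqrt T/16)^{\ell/2}\|b\|\le\|X^{\ell/2}b\|\le\|X^{\ell/2}y_T\|\le(\ell/2)!\,\|y\|.
$$
Hence $\|b\|=O_a(T^{-a-1/2})\|y\|$. After normalization, the final state is $O_a(1)$-sparse with tail at most $T^{-a}$. Its entry at site $\ell+1$ has sign $\sigma$ and magnitude $2^{-O(a)}$. ∎
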